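# Invertible Complex Block-wise Toeplitz Chains of Linear Length Have No Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Toeplitz adaptation (ToPA) fine-tunes a weight matrix through a product of block-wise Toeplitz factors. Existing theory describes what such products can represent, but not which local minima they create. We study $n\times n$ complex factors with $m\times m$ Toeplitz blocks, interleaved with arbitrary frozen invertible matrices. We prove that the product map of $2m$ invertible factors is open and reaches every invertible matrix. For every continuous loss, its local minima with invertible factors are therefore exactly the factorizations of unconstrained local minima. With one more factor, the connected components of all open sublevel sets also correspond.

None of the three hypotheses on the factors can be dropped. The conclusion fails with fewer than $m$ factors. Singular factors create spurious minima at every length $t\ge5$ when $m\ge5$, even for a target that is itself a single factor. Real invertible factors create spurious minima at every length for an open set of targets, both for plain Toeplitz chains of odd size and, with suitable frozen weights, for block-wise chains with large blocks.

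## 1 Introduction

Reparameterization-based fine-tuning replaces a free weight update by a structured one. Li et al. [1] proposed ToPA, which uses $W=W_0(I+T_1\cdots T_t)$, where each $T_i$ is a $p\times p$ array of $m\times m$ Toeplitz blocks. Extending a theorem of Ye and Lim [2], they showed that $\lfloor m/2\rfloor+1$ complex factors represent a generic matrix.

This leaves two gaps between ToPA and full fine-tuning. First, **representing a solution does not make it reachable by descent**, because a parameterization can add local minima of its own. Second, adapters in different layers are **separated by pretrained weights**, which the factorization theorems do not allow for. This raises the following question:

> *When does a block-wise Toeplitz chain have the same local minima as full fine-tuning, for every loss and all invertible frozen weights?*

We show that it does so for complex invertible factors once the chain has length $2m$. Such a chain has fewer than $4n^2$ complex parameters, where $n=mp$. The key is an exact rank formula. It shows that a chain can miss a direction in weight space only if each successive factor satisfies many additional equations.

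The contributions are as follows:

- **A landscape theorem.** On every invertible backbone, $2m$ invertible complex factors reach every invertible matrix and add no local minima. With $2m+1$ factors, they add no components to open sublevel sets (Thm. 4.1).
- **The order of the required length.** The conclusion fails below $m$ factors, so the length is optimal within a factor of two (Prop. 4.3).
- **Minima that survive at every length.** Singular factors produce them in ToPA itself (Thm. 4.4). Real entries produce them even with invertible factors, in the two settings of Thm. 4.5.

## 2 Preliminaries

### 2.1 Chains on a Frozen Backbone

Let $m\ge2$, $p\ge1$ and $n=mp$. Let $\mathcal T$ be the space of complex block-wise Toeplitz matrices, and let $\mathcal T^\times$ be its set of invertible elements. Put
$$\delta=\dim\mathcal T=p^2(2m-1),\qquad \nu=p(m-1).$$
A **backbone** is a sequence of invertible $n\times n$ matrices $B_0,\dots,B_t$. It defines the chain
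$$\Phi(\tau)=B_0T_1B_1T_2\cdots T_tB_t,\qquad \tau=(T_1,\dots,T_t).$$
The identity backbone gives the product in one ToPA adapter. Since $I+\mathcal T=\mathcal T$, general backbones include deep linear networks $W_1(I+T_1)\cdots W_t(I+T_t)$ with invertible pretrained weights.

### 2.2 Universality and Its Limitation

For a loss $\mathcal L$ on matrices, we model full fine-tuning as unconstrained minimization of $\mathcal L$. A local minimum $\tau$ of $\mathcal L\circ\Phi$ is **spurious** if $\Phi(\tau)$ is not a local minimum of $\mathcal L$. Local minima need not be strict, and $\|\cdot\|$ denotes the Frobenius norm.

Surjectivity of $\Phi$ does not exclude spurious minima. The property that excludes them for all losses is **openness**: every neighborhood of $\tau$ maps onto a neighborhood of $\Phi(\tau)$ [9, 11]. The arguments in [1, 2] give this only at generic tuples. The difficulty lies at the tuples where $d\Phi$ is not surjective.

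## 3 Methodology

### 3.1 Directions That One Factor Cannot See

Let
$$P=I_p\otimes\begin{bmatrix}I_{m-1}\\0\end{bmatrix},\qquad Q=I_p\otimes\begin{bmatrix}0\\I_{m-1}\end{bmatrix},$$
both of size $n\times\nu$. The map $X\mapsto P^\top XP-Q^\top XQ$ has kernel $\mathcal T$. It is onto $\mathbb C^{\nu\times\nu}$, because $n^2-\delta=\nu^2$. Hence every element of
$$\mathcal T^\perp=\{G:\operatorname{tr}(GX)=0\text{ for all }X\in\mathcal T\}$$
has a unique expression $G=PCP^\top-QCQ^\top$. We call $\operatorname{rank}C$ the **type** of $G$. The elements of type $k$ form a variety of dimension $k(2\nu-k)$.

**Proposition 3.1 (Rank formula).** *If $T\in\mathcal T^\times$ and $G\in\mathcal T^\perp$ has type $k$, then the bilinear form*
$$(X,Y)\longmapsto\operatorname{tr}(GXT^{-1}Y)$$
*on $\mathcal T\times\mathcal T$ has rank exactly $2pk$.*

### 3.2 Long Chains Rarely Lose a Direction

A direction of type $k$ has fewer than $2pk(m-1)$ degrees of freedom. By Prop. 3.1, hiding it from one more factor costs at least $2pk$ equations. Comparing these counts gives the central estimate.

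**Proposition 3.2 (Degenerate tuples).** *Let $t\ge m$ and fix any backbone. If $d\Phi$ has corank at least $j\ge1$ at the general point of an irreducible subvariety $Z\subset(\mathcal T^\times)^t$, then $\operatorname{codim}Z\ge j+1$. In particular, $\Phi$ is dominant, meaning that its image is Zariski dense.*

## 4 Theoretical Analysis

### 4.1 Matching the Landscape of Full Fine-Tuning

**Theorem 4.1 (Main theorem).** *Fix any backbone and let $t\ge2m$. Then*
$$\Phi:(\mathcal T^\times)^t\to\mathrm{GL}_n(\mathbb C)$$
*is surjective and open. If $t\ge2m+1$, all its fibers are connected. Consequently, for every continuous $\mathcal L:\mathbb C^{n\times n}\to\mathbb R$:*

1. *A tuple $\tau\in(\mathcal T^\times)^t$ is a local minimum of $\mathcal L\circ\Phi$ if and only if $\Phi(\tau)$ is a local minimum of $\mathcal L$.*
2. *If $t\ge2m+1$, then for every $c$, the map $\Phi$ induces a bijection between the connected components of $\{\tau\in(\mathcal T^\times)^t:\mathcal L(\Phi(\tau))<c\}$ and those of $\{\mathcal L<c\}$.*

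Neither the loss nor the backbone needs to be generic. Diagonal and circulant adapters have no such property, since their products on the identity backbone remain diagonal or circulant.

For example, take an invertible linear network with $t=2m$ layers and one complex factor per layer. Each adapter has fewer than $4n^2/t$ parameters. For a convex loss on the end-to-end matrix, every local minimum with invertible adapted layers is global.

Taking real parts gives a statement for real, nonlinear networks.

**Corollary 4.2.** *Consider any continuous loss of finitely many real weight matrices whose pretrained values have full row rank. Adapt each matrix by*
$$W=W_0\big(I+\operatorname{Re}(T_1\cdots T_t)\big),\qquad T_i\in\mathcal T^\times,\quad t\ge2m.$$
*The weights obtained at local minima of the adapted loss are exactly the local minima of full fine-tuning of these matrices.*

### 4.2 Necessity of the Assumptions

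**❶ Chain length.**

**Proposition 4.3.** *On the identity backbone with $t<m$, some smooth loss has a spurious local minimum with invertible complex factors.*

Thus the length $\lfloor m/2\rfloor+1$ that gives generic expressiveness does not exclude spurious minima when $m\ge5$.

**❷ Invertible factors.**

**Theorem 4.4.** *Let $m\ge5$, $p\ge1$ and $t\ge5$. There is a real block-wise Toeplitz matrix $M_*$ of condition number $2$ such that, over both $\mathbb R$ and $\mathbb C$, the loss $\|T_1\cdots T_t-M_*\|^2$ has a local minimum whose product has rank $3p$ and whose value is*
$$\frac{m-3}{m+9}\,\|M_*\|^2.$$

The global minimum here is zero, and one factor attains it. ToPA can therefore have a low-rank local minimum that retains almost all the loss of the zero update, however long the chain is.

**❸ Complex entries.**

**Theorem 4.5.** *In each of the following settings, there is a nonempty open set of real targets $M_*$ for which $\|\Phi(\tau)-M_*\|^2$, minimized over real factors, has a spurious local minimum with all factors invertible.*

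1. *The backbone is the identity, $p=1$, $n\ge3$ is odd, and $t$ is arbitrary. If $t\ge3n$, the infimum of the loss is nevertheless zero.*
2. *The numbers $p$ and $t$ are arbitrary, $m\ge m_0(p)$, and the real backbone is suitably chosen, depending on $t$.*

## 5 Related Work

### 5.1 Structured Factorizations

Ye and Lim [2] determined the generic number of Toeplitz factors, and Li et al. [1] extended their result to blocks. Exceptional matrices and factorization varieties are studied in [3, 4]. These works concern the image of the product map without frozen weights. Zeng and Lee [5] analyze the expressive power of low-rank adapters spread across frozen layers.

The proof of Prop. 3.1 uses the displacement calculus of Kailath, Kung and Morf [17] and the rectangular Toeplitz matrices of Heinig and Rost [18].

The idea that multiplying dominant maps improves their fibers appears in work of Glazer and Hendel [15] and of Larsen, Shalev and Tiep [16]. The general flatness bound of [15] uses as many dominant maps as the group has dimensions. For the identity backbone, this gives openness with $n^2(\lfloor m/2\rfloor+1)$ factors. Thm. 4.1 needs $2m$.

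### 5.2 Optimization Landscapes

Unstructured square linear networks have no spurious local minima for differentiable convex losses [6, 7]. Hardt and Ma [8] treat residual factors near the identity. Thm. 4.4 and Thm. 4.5 show that Toeplitz structure changes this picture.

We take the openness viewpoint from [9, 10, 11]. Minima caused by the parameterization also occur in linear convolutional networks [12]. Advantages of complex parameters have been proved for shallow quadratic networks [13] and for the existence of best approximations [14].

## 6 Conclusion

For invertible complex factors, the chain length needed to exclude spurious minima for all losses and backbones lies between $m$ and $2m$. If singular factors are allowed, or if the factors are restricted to be real, no length gives this guarantee in general.

# Appendix

## A Proof

Matrix indices start at zero, and $J$ is the reversal matrix. "General" means outside a proper algebraic subset. Besides basic dimension theory, we use five classical facts.

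- **(F1)** A holomorphic map $X\to Y$ of connected complex manifolds is open if and only if every nonempty fiber has pure dimension $\dim X-\dim Y$ [19].
- **(F2)** A dominant morphism from a smooth irreducible variety to $\mathbb C^N$ is, over the complement of some hypersurface, a surjective submersion and a topologically locally trivial fibration [20].
- **(F3)** If an affine line $\ell$ meets a reduced hypersurface $H\subset\mathbb C^N$ in exactly $\deg H$ distinct points, then $\pi_1(\ell\setminus H)\to\pi_1(\mathbb C^N\setminus H)$ is surjective [21].
- **(F4)** A general right translate of a smooth curve in $\mathrm{GL}_n(\mathbb C)$ meets a given hypersurface only at smooth points, and transversally [22].
- **(F5)** A real positive definite Hankel matrix is a finite positive combination of matrices $v(z)v(z)^\top$, where $z\in\mathbb R$ and $v(z)=(1,z,\dots,z^{n-1})^\top$ [23].

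### A.1 Proof of Prop. 3.1

**Rectangular versions.** Let $X\in\mathcal T$, and write one of its blocks as $(x_{i-j})$. Replace each block by the $(m-1)\times(m+1)$ matrix $(x_{i-j+1})$ to obtain $X_{\rm wide}$. Replace it by the $(m+1)\times(m-1)$ matrix $(x_{i-j-1})$ to obtain $X_{\rm tall}$.

Define $\hat P,\hat Q$ like $P,Q$, with $m+1$ in place of $m$. Comparing entries gives $\hat QP=\hat PQ$ and
$$P^\top X=X_{\rm wide}\hat Q,\quad Q^\top X=X_{\rm wide}\hat P,\quad XP=\hat Q^\top X_{\rm tall},\quad XQ=\hat P^\top X_{\rm tall}.$$
For $G=PCP^\top-QCQ^\top$, it follows that
$$\operatorname{tr}(GXT^{-1}Y)=\operatorname{tr}(CX_{\rm wide}\,\Omega\,Y_{\rm tall}),\qquad \Omega=\hat QT^{-1}\hat Q^\top-\hat PT^{-1}\hat P^\top. \tag{1}$$

We have $T_{\rm wide}\Omega=P^\top\hat Q^\top-Q^\top\hat P^\top=0$. The matrix $T_{\rm wide}$ has $\nu+2p$ columns, and it has rank $\nu$ because $T_{\rm wide}\hat Q=P^\top T$. Hence $r=\operatorname{rank}\Omega\le2p$. Take a rank factorization $\Omega=UV$ and set
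$$\alpha(X)=X_{\rm wide}U\in\mathbb C^{\nu\times r},\qquad \beta(Y)=VY_{\rm tall}\in\mathbb C^{r\times\nu}.$$

**Both maps are surjective.** Suppose $\alpha(X)=0$. Then $X_{\rm wide}\Omega=0$, so $R=XT^{-1}$ satisfies
$$P^\top R\hat Q^\top=Q^\top R\hat P^\top. \tag{2}$$
In each block, (2) says that $R_{i,j-1}=R_{i+1,j}$ for $0\le i\le m-2$ and $0\le j\le m$, with entries outside the block read as zero. The block is thus Toeplitz, and the cases $j=0$ and $j=m$ make all its off-diagonal entries vanish. So each block is scalar, and $\dim\ker\alpha\le p^2$. Therefore
$$2p\nu=\delta-p^2\le\operatorname{rank}\alpha\le r\nu.$$
This forces $r=2p$ and makes $\alpha$ surjective.

If $\beta(Y)=0$, then $R=(T^{-1}Y)^\top$ satisfies (2). The same count shows that $\beta$ is surjective.

**Conclusion.** By (1), the form is $\operatorname{tr}(C\alpha(X)\beta(Y))$. In the coordinates $\alpha,\beta$, this is a direct sum of $2p$ forms of rank $k$. ∎

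### A.2 Proof of Prop. 3.2

Consider the variety
$$\Lambda=\{(\tau,G):\tau\in(\mathcal T^\times)^t,\ G\ne0,\ \operatorname{tr}(G\,d\Phi_\tau(\cdot))=0\}.$$
We show that $\dim\Lambda\le t\delta-1$.

**Transport along the chain.** Write $\Phi=L_iT_iR_i$, where $L_i$ and $R_i$ are the products to the left and right of $T_i$. Put $G_i=R_iGL_i\ne0$. The condition defining $\Lambda$ says that $G_i\in\mathcal T^\perp$ for every $i$. Moreover,
$$G_{i+1}=T_{i+1}^{-1}\big(B_i^{-1}G_iT_iB_i\big),\qquad G_{i-1}=\big(B_{i-1}T_iG_iB_{i-1}^{-1}\big)T_{i-1}^{-1}. \tag{3}$$
The matrices in parentheses depend only on $(T_i,G_i)$.

**The cost of one factor.** Fix a matrix $\Gamma$. The condition $T^{-1}\Gamma\in\mathcal T^\perp$ is the system
$$\operatorname{tr}(T^{-1}\Gamma X)=0\qquad(X\in\mathcal T).$$
Its derivative in $T$, in the direction $Y$, is $-\operatorname{tr}\big((T^{-1}\Gamma)XT^{-1}Y\big)$. By Prop. 3.1, the Jacobian has rank at least $2pk$ at every solution where $T^{-1}\Gamma$ has type at least $k$. These solutions therefore form a set of dimension at most $\delta-2pk$.

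The same bound holds for the condition $\Gamma T^{-1}\in\mathcal T^\perp$, whose derivative is $-\operatorname{tr}\big((\Gamma T^{-1})YT^{-1}X\big)$.

**Counting from the smallest type.** Partition $\Lambda$ into finitely many pieces according to the types of $G_1,\dots,G_t$. On one piece, let $k\ge1$ be the smallest type, attained at position $i$.

The pair $(T_i,G_i)$ ranges over a set of dimension at most $\delta+k(2\nu-k)$. Add the other factors one at a time, moving outwards from $i$. By (3) and the preceding step, each adds at most $\delta-2pk$ dimensions. Since $(\tau,G_i)$ determines $G$, the piece has dimension at most
$$\delta+k(2\nu-k)+(t-1)(\delta-2pk)=t\delta-k^2-2pk(t-m)\le t\delta-1.$$

The part of $\Lambda$ over $Z$ has dimension at least $\dim Z+j$, so $\operatorname{codim}Z\ge j+1$. In particular $d\Phi$ is surjective at a general tuple, and $\Phi$ is dominant. ∎

### A.3 Proof of Thm. 4.1

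Split the chain as $\Phi=\Phi_1\Phi_2$, with $t_1,t_2\ge m$ factors. If $t\ge2m+1$, take $t_1=m+1$. All factors in this proof are invertible. Fix $M\in\mathrm{GL}_n(\mathbb C)$.

**Surjectivity.** By Prop. 3.2, the images of $\Phi_1,\Phi_2$ contain dense Zariski-open sets $U_1,U_2\subset\mathrm{GL}_n$. The sets $U_1$ and $MU_2^{-1}$ intersect, so $M$ is in the image of $\Phi$.

**Openness.** Let $F$ be an irreducible component of $\Phi^{-1}(M)$. Let $Z_l$ be the closure of its projection to the $l$-th group of factors, and let $c_l=\operatorname{codim}Z_l$. Let $Y$ be the closure of $\Phi_1(Z_1)$ in $\mathrm{GL}_n$, and let $a=\operatorname{codim}Y$. Then $\Phi_2(Z_2)$ is dense in $Y^{-1}M$.

Over a general $y\in Y$, the fiber of $F$ lies in the product of the fiber of $Z_1$ over $y$ and the fiber of $Z_2$ over $y^{-1}M$. Hence
$$\dim F\le\dim Z_1+\dim Z_2-\dim Y=t\delta-n^2+a-c_1-c_2. \tag{4}$$

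At a general point of $Z_l$, the restriction of $d\Phi_l$ to the tangent space of $Z_l$ has rank at most $n^2-a$. So $d\Phi_l$ has corank at least $a-c_l$ there.

Suppose $a>0$. If $c_l<a$, Prop. 3.2 gives $c_l\ge a-c_l+1$, that is, $2c_l>a$. This also holds if $c_l\ge a$. Thus $c_1+c_2>a$, and (4) gives $\dim F<t\delta-n^2$. That is impossible, because the fiber is defined by $n^2$ equations.

Therefore $a=0$, and (4) forces
$$c_1=c_2=0,\qquad \dim F=t\delta-n^2. \tag{5}$$
By (F1), $\Phi$ is open. Statement 1 follows from openness and continuity.

**Auxiliary lemma.** *A general fiber of a chain with $m+1$ factors is irreducible.*

We may omit the last frozen matrix and write the chain as $\Psi(\tau)T$, where $\Psi$ has $m$ factors. The map $f(\tau)=\Psi(\tau)^{-1}$ is dominant. The fiber over $N$ is isomorphic to $f^{-1}(\mathcal TN^{-1})$. Choose a hypersurface $H$ for $f$ as in (F2), and enlarge it to contain $\{\det=0\}$. Let $H'$ be the union of its other components.

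We first find a line in $\mathcal TN^{-1}$ to which (F3) applies. Call $u\in\mathbb P^{n-1}$ exceptional if $H'$ contains $\{A:u^\top A=0\}$. The exceptional points form a proper closed set, since $H'$ does not contain $\{\det=0\}$.

For $u\ne0$, the map $T\mapsto u^\top T$ from $\mathcal T$ onto row vectors is surjective. To see this, use only a block row where $u$ is nonzero, and solve a triangular system in each block. Hence the matrices in $\mathcal T$ with an exceptional left null vector form a set of dimension at most $(n-2)+(\delta-n)=\delta-2$.

Choose a general line $\{T'+\lambda T''\}$ in $\mathcal T$. It avoids that set, and $T''$ is invertible. It also has $n$ distinct singular points, since this holds when $T'=I$ and $T''$ is block diagonal with circulant blocks and distinct nonzero eigenvalues. Each singular point has corank one, being a simple root of the determinant.

For general $N$, the line $\ell=\{(T'+\lambda T'')N^{-1}\}$ has three properties:

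- Its $n$ singular points avoid $H'$, since each is a general matrix with a prescribed nonexceptional left null vector.
- It meets $H'$ transversally at smooth points, by (F4).
- Its direction $T''N^{-1}$ is not a zero of the top-degree part of the equation of $H$.

Thus $\ell$ meets $H$ in $\deg H$ distinct points.

The variety $f^{-1}(\mathbb C^{n\times n}\setminus H)$ is connected. So the fundamental group of the base acts transitively on the components of a fiber of $f$. By (F3), loops in $\ell\setminus H$ already act transitively. It follows that $f^{-1}(\mathcal TN^{-1}\setminus H)$ is connected. It is smooth by (F2), hence irreducible.

Finally, $\{(\tau,T):f(\tau)\in H\}$ is a proper closed subset of the parameter space, so it contains no component of a general fiber. This proves the lemma.

**Connected fibers.** Let $t\ge2m+1$. Over a general value $\tau_2$ of the second group of factors, the fiber of $\Phi^{-1}(M)$ is $\Phi_1^{-1}(M\Phi_2(\tau_2)^{-1})$. By the lemma and dominance of $\Phi_2$, it is irreducible of dimension $t_1\delta-n^2$.

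By (5), every component $F$ dominates the second group and has general fiber of this same dimension. So every component contains all these general fibers, and there is only one component. Irreducible complex varieties are connected.

**Sublevel sets.** Let $O$ be a component of the open set $\{\mathcal L<c\}$. Removing the complex hypersurface $\{\det=0\}$ leaves $O$ nonempty and connected. Under an open surjection with connected fibers, the preimage of a connected set is connected. This proves statement 2. ∎

### A.4 Proof of Cor. 4.2

The real affine map $M\mapsto W_0(I+\operatorname{Re}M)$ is surjective, hence open. It remains surjective on $\mathrm{GL}_n(\mathbb C)$, because $A+\mathrm i\lambda I$ is invertible for all but finitely many real $\lambda$. By Thm. 4.1, each adapter is a continuous open surjection onto its weight space. So is the product of these maps, which proves the claim. ∎

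### A.5 Proof of Prop. 4.3

The matrices with circulant blocks form a subalgebra of dimension $pn$ contained in $\mathcal T$. Hence $\Phi^{-1}(I)$ has dimension at least $(t-1)pn$. For $t<m$,
$$(t-1)pn-(t\delta-n^2)=(n-p)(n-tp)>0.$$
By (F1), $\Phi$ is not open on $(\mathcal T^\times)^t$. So some $\tau$ has a compact neighborhood whose image $K$ does not contain $\Phi(\tau)$ in its interior. Take a smooth loss that vanishes on $K$ and is negative elsewhere. Then $\tau$ is a spurious local minimum. ∎

### A.6 Proof of Thm. 4.4

**Construction.** First let $p=1$, and let $Z$ be the downward shift. Let $E$ and $F$ consist of the first three and the last three columns of $I_m$. Let $E'$ and $F'$ consist of the respective remaining columns. Define the Toeplitz matrices
$$K=EF^\top,\qquad A_\pm=Z^{m-3}\pm Z^{m-1}+(Z^\top)^2,\qquad M_*=K+\tfrac12Z^3.$$
Since $Z^3=E'F'^\top$, the singular values of $M_*$ are $1$ and $\frac12$.

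The columns of $A_\pm E$ are $e_{m-3}\pm e_{m-1}$, $e_{m-2}$ and $e_0+e_{m-1}$. Thus the matrices $D_\pm=F^\top A_\pm E=I_3\pm e_2e_0^\top$ are mutually inverse. The tuple
$$\tau=(K,A_+,K,A_-,I,\dots,I,K)$$
therefore has product $K$.

**An injectivity property.** Let $x$ be an $(m-3)\times m$ Toeplitz matrix with $xA_\pm E=0$, for either fixed sign. After reversing its rows, write its entries as $\xi_{i+j}$. For $0\le i\le m-4$, we have
$$\xi_{i+m-2}=0,\qquad \xi_{i+m-3}\pm\xi_{i+m-1}=0,\qquad \xi_i+\xi_{i+m-1}=0.$$
The first family kills $\xi_{m-2},\dots,\xi_{2m-6}$. Since $m\ge5$, the second then kills $\xi_{2m-5}$ and $\xi_{m-3}$. The third kills the remaining entries. Hence $x=0$.

Transposing and reversing indices shows that $y\mapsto F^\top A_\pm y$ is likewise injective on $m\times(m-3)$ Toeplitz matrices.

For general $p$, replace each fixed matrix $A$ above by $I_p\otimes A$. Both injectivity statements hold block by block.

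**Local minimality.** Perturb $\tau$, and write the new product as $M=\tilde T_1S\tilde T_t$, where $S=A_+EF^\top A_-+o(1)$. Put $x=E'^\top\tilde T_1$ and $y=\tilde T_tF'$. Three blocks of $M$ are
$$\begin{aligned}
c&=E'^\top MF=xA_+ED_-+o(\|x\|),\\
b&=E^\top MF'=D_+F^\top A_-y+o(\|y\|),\\
d&=E'^\top MF'=xA_+EF^\top A_-y+o(\|x\|\|y\|).
\end{aligned}$$
Injectivity gives $\|x\|=O(\|c\|)$ and $\|y\|=O(\|b\|)$. Since $D_-D_+=I$, we obtain $d=cb+o(\|b\|\|c\|)$. For all sufficiently small perturbations,
$$\begin{aligned}
\|M-M_*\|^2&\ge\|b\|^2+\|c\|^2+\|d-\tfrac12I\|^2\\
&\ge\frac{n-3p}{4}+\|b\|^2+\|c\|^2-(1+o(1))\|b\|\|c\|\ \ge\ \frac{n-3p}{4}.
\end{aligned}$$
Equality holds at $\tau$. Finally, $\|M_*\|^2=p(m+9)/4$, which gives the stated ratio. ∎

### A.7 Proof of Thm. 4.5

**A common criterion.** Let $O$ be an open set of real tuples with invertible factors, and let $\Sigma=\Phi(O)$. Suppose that some $M_0\in\Sigma$ is not an interior point, and that $\Sigma$ is closed in a neighborhood of $M_0$.

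The targets $M_*\notin\Sigma$ sufficiently close to $M_0$ then form a nonempty open set. Each has a nearest point in $\Sigma$. A preimage of that point in $O$ is a local minimum with positive loss, hence spurious. It remains to find $O$ and $M_0$ in each setting.

#### Setting 1: plain Toeplitz chains

Let $O$ consist of the tuples with $T_i=H_iJ$ for odd $i$ and $T_i=JH_i$ for even $i$, where each $H_i$ is positive definite Hankel. Up to the orthogonal factor $J^t$, the set $\Sigma$ consists of the products $H_1\cdots H_t$.

**Positivity.** Since $n$ is odd,
$$\sum_{k=0}^{n-1}u^k=\frac{1+u^{n-1}}2+\frac{(1+u)^2}{2}\sum_{j=0}^{(n-3)/2}u^{2j}.$$
Hence $v(z)^\top v(w)\ge\frac12\big(1+(zw)^{n-1}\big)$ for real $z,w$. Let $A^\square$ denote the $2\times2$ matrix of corner entries of $A$. Expanding each factor by (F5) gives the entrywise inequality
$$(H_1\cdots H_t)^\square\ge2^{1-t}H_1^\square\cdots H_t^\square. \tag{6}$$

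Rescale the factors so that
$$H_i^\square=\begin{bmatrix}a_i&\rho_i\\\rho_i&a_i^{-1}\end{bmatrix}.$$
The number $\rho_i$ is also the middle diagonal entry of $H_i$, so $0<\rho_i<1$. By (6), every element of $\Sigma$ has four positive corners. In particular, $I\notin\Sigma$.

**Closedness.** By (F5) and Hölder's inequality, the $k$-th diagonal entry of $H_i$ is at most $a_i^{1-2k/(n-1)}$. Hadamard's inequality then gives $\det H_i\le\rho_i<1$.

Take a sequence in $\Sigma$ converging to an invertible matrix, and let $\Pi$ denote the corresponding products of rescaled factors. The ratio $\|\Pi\|^n/\det\Pi$ is bounded. We also have $\det\Pi\le1$, while the diagonal corners in (6) give $\|\Pi\|\ge2^{1-t}$. Thus $\|\Pi\|$ is bounded, and all $\det H_i$ and $\rho_i$ are bounded away from zero.

Put $s_j=\log(a_1\cdots a_j)$ and $s_0=0$. By (6), $\|\Pi\|$ is at least each of
$$2^{1-t}e^{\pm s_t},\qquad 2^{1-t}\rho_j\,e^{\pm(s_{j-1}+s_j-s_t)}\quad(1\le j\le t).$$
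So $s_t$ is bounded, and by induction every $s_j$ is bounded. The $H_i$ are therefore bounded, with determinants bounded below. A subsequence converges to positive definite Hankel matrices. Since $\Sigma$ is a cone, the original limit lies in $\Sigma$.

Thus $\Sigma$ is a nonempty proper closed subset of the connected group $\mathrm{GL}_n^+(\mathbb R)$. It has a noninterior point, and the criterion applies.

**The infimum.** Let $L$ be invertible, lower triangular and Toeplitz, with first column $u$. Then
$$I+ue_{n-1}^\top=L\,(L^{-1}+e_0e_{n-1}^\top)$$
is a product of two Toeplitz matrices. Multiplying on the left by the cyclic shift shows that a dense set of companion matrices are products of three real Toeplitz matrices.

Right multiplication by a companion matrix drops the first column and appends any chosen combination of the columns. So $n$ companion matrices produce every $M$ for which any $n$ consecutive columns of $[I\ \ M]$ are independent. Products of $3n$ real Toeplitz matrices are therefore dense.

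#### Setting 2: any number of blocks

By absorbing $I_p\otimes J$ into the backbone, we may work with the space $\mathcal H$ of real block-wise Hankel matrices. Throughout, $m$ is large in terms of $p$, and constants in $O(\sqrt m)$ may depend on $p$.

Call a pair $(U,V)$ of $n\times r$ matrices a *test* if $U^\top XV$ is symmetric for every $X\in\mathcal H$. We construct an invertible $H_0\in\mathcal H$ and tests satisfying
$$U_j^\top H_0V_l=0\qquad\text{for all }j,l. \tag{7}$$

**1. Tests that detect every direction except $H_0$.** Let $q=\lceil\sqrt m\rceil$. Choose an integer $d\in[m/2,m/2+3)$ such that $q$ divides neither $d$ nor $d+m$. Let $A\subset\{0,\dots,m-1\}$ consist of the integers in $[0,q]\cup[m-1-q,m-1]$ and the multiples of $q$ outside $[d-q,d+q+1]$.

Then $|A|=O(\sqrt m)$, and $A+A$ omits $d$ and $d+m$. It contains every integer of $[0,2m-2]$ at distance more than $3q$ from both, as one sees by adding the two end intervals to $A$.

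Let $R$ be the $m\times m$ matrix with ones where $i+j\in\{d,d+m\}$ and zeros elsewhere. It is a symmetric permutation matrix with at most two fixed points. Put $H_0=I_p\otimes R$.

Let $S$ consist of the columns of $I_m$ indexed by $A$. The $p^2$ tests $(e_\alpha\otimes S,e_\beta\otimes S)$ satisfy (7). Their common kernel
$$\mathcal K=\{X\in\mathcal H:U_j^\top XV_j=0\text{ for all }j\}$$
contains $H_0$ and has dimension $O(\sqrt m)$. The blocks of any $X\in\mathcal K$ are supported on antidiagonals within $3q$ of $d$ or $d+m$. In a nonzero block, the first or last nonzero antidiagonal gives an invertible antitriangular submatrix of size at least $m/3$. So every nonzero $X\in\mathcal K$ has rank at least $m/3$.

Suppose the current common kernel contains some $X\notin\mathbb RH_0$. Consider vectors $u,v$ with $u^\top H_0V_j=0$ and $U_j^\top H_0v=0$ for all current tests. They range over subspaces of codimension $O(\sqrt m)$. By the rank bound, no form $X-\lambda H_0$ vanishes on this pair of subspaces. Hence some such $u,v$ satisfy
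$$u^\top H_0v=0,\qquad u^\top Xv\ne0.$$
Here we use the fact that linear maps $f,g$ with $f(u)\in\mathbb Rg(u)$ for all $u$ satisfy $f=\lambda g$.

Add the test $(u,v)$. After $O(\sqrt m)$ additions, the common kernel is $\mathbb RH_0$, and (7) still holds.

**2. A function with a strict minimum.** For each test $(U,V)$, add the test $(-U,V)$. On a complement $\mathcal H_0$ of $\mathbb RH_0$, define
$$\psi(X)=-\sum_j\log\det(I+U_j^\top XV_j).$$
Each pair of tests contributes $-\log\det\big(I-(U^\top XV)^2\big)$. By symmetry of these matrices, $\psi(X)>\psi(0)$ for small $X\ne0$.

Fix a small closed ball $\mathcal B\subset\mathcal H_0^t$ centered at zero. The function $\sum_i\psi(X_i)$ is smaller at the center than its minimum on the boundary. This property survives small uniform perturbations.

We next perturb the tests to make their columns independent. The length-$m$ components of all their columns span a space $\mathcal P$ of dimension $O(\sqrt m)$. The bilinear form $R$ vanishes on a subspace of dimension at least $m/2-1$. Inside it, choose a subspace $\mathcal F$ of dimension $m/2-O(\sqrt m)$ that is $R$-orthogonal to $\mathcal P$ and meets $\mathcal P$ trivially.

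For each test built from $S$, add small vectors of $\mathcal F$ to the columns of its copy of $S$. For each test $(u,v)$, add a small vector $e_0\otimes f$, with $f\in\mathcal F$, to both members. Use linearly independent vectors of $\mathcal F$ throughout. Symmetry and (7) are preserved, and the concatenations $U=[U_1\ U_2\ \cdots]$ and $V=[V_1\ V_2\ \cdots]$ now have full column rank.

**3. Expressing $\psi$ through minors.** By (7) and full column rank, there are $U',V'$ with
$$U^\top H_0V'=U'^\top H_0V=I,\qquad U'^\top H_0V'=0.$$
Partition them like $U,V$. For $\varepsilon>0$, complete the following column lists to invertible matrices:
$$\mathsf U=[U_1+\varepsilon U_1',\ U_1',\ U_2+\varepsilon U_2',\ U_2',\dots],\qquad \mathsf V=[V_1,\ V_1',\ V_2,\ V_2',\dots].$$
On the listed columns, $\mathsf U^\top H_0\mathsf V$ is block diagonal with blocks $\left[\begin{smallmatrix}\varepsilon I&I\\I&0\end{smallmatrix}\right]$.

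Let $r_j$ be the width of test $j$, and put $k_j=2(r_1+\dots+r_{j-1})+r_j<n$. Write $\Delta_k$ for the leading principal minor of order $k$. Taking a Schur complement gives, uniformly for bounded $X$,
$$\Delta_{k_j}\big(\mathsf U^\top(H_0+\varepsilon X)\mathsf V\big)=\pm\varepsilon^{r_j}\big(\det(I+U_j^\top XV_j)+O(\varepsilon)\big).$$
Define the scale-invariant function
$$h(M)=\sum_j\Big(\frac{k_j}{n}\log|\det M|-\log|\Delta_{k_j}(M)|\Big).$$
Then $h\big(\mathsf U^\top(H_0+\varepsilon X)\mathsf V\big)=\psi(X)+O(\varepsilon)$, up to a constant independent of $X$. Fix a sufficiently small $\varepsilon$.

**4. The backbone.** Put $D=\operatorname{diag}(1,\eta,\dots,\eta^{n-1})$ with $\eta>0$, and choose
$$B_0=\mathsf U^\top,\qquad B_i=\mathsf VD\mathsf U^\top\quad(0<i<t),\qquad B_t=\mathsf V.$$
For the factors $H_0+\varepsilon X_i$, we have $\Phi=Y_1DY_2\cdots DY_t$, where $Y_i=\mathsf U^\top(H_0+\varepsilon X_i)\mathsf V$. By the Cauchy–Binet formula, uniformly on $\mathcal B$,
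$$\frac{\Delta_k(\Phi)}{\Delta_k(D)^{t-1}}\longrightarrow\prod_{i=1}^t\Delta_k(Y_i)\qquad(\eta\to0).$$
For small $\eta$, the function $h\circ\Phi$ is therefore uniformly close to $\sum_i\psi(X_i)$ plus a constant. Its minimum on $\mathcal B$ is strictly below its minimum on the boundary. Let $M_0$ be the product at a minimizer.

Let $O$ consist of the tuples $\big(\lambda_i(H_0+\varepsilon X_i)\big)_i$ with $\lambda_i>0$ and $(X_i)_i$ in the interior of $\mathcal B$. This is an open set of tuples with invertible factors. By continuity and scale invariance of $h$, the set $\Sigma=\Phi(O)$ agrees near $M_0$ with the cone over the compact image of $\mathcal B$. So $\Sigma$ is closed near $M_0$.

Finally, $h\ge h(M_0)$ on $\Sigma$, while shrinking the last row of $M_0$ decreases $h$. Hence $M_0$ is not an interior point of $\Sigma$, and the criterion applies. ∎

## B Limitations

Thm. 4.1 concerns chains with $\Theta(n^2)$ parameters in total. It saves parameters when the chain is spread over many layers of a linear network, but not within a single matrix as in Cor. 4.2. It does not cover the short chains used in the experiments of [1], and it gives no convergence guarantee for a training algorithm.

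We do not determine the exact threshold between $m$ and $2m$. We also leave open whether long real chains with $p\ge2$ on the identity backbone can have spurious minima with all factors invertible.
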